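\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\bar{\mathcal{N}}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\us}{\underline{s}}
\newcommand{\ut}{\underline{t}}
\newcommand{\ueta}{\underline{\eta}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Barrier-Free Feasible Methods for Distributed Resource Allocation and Their Attainable Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network that shares physical resources, an allocation can be implemented only if it respects both the global balance and the limits of each node. Methods that stay feasible by exchanging resources between neighbors have so far treated general local limits with barrier functions. They stop short of the optimum, and their best known bound for accuracy $\epsilon$ on convex problems is $O(\epsilon^{-5})$ iterations. We give an asynchronous method, free of barriers and of global parameters, whose iterates are all feasible and converge to an exact solution. For convex and possibly nonsmooth costs, the error of the $k$th iterate is $o(1/k)$. On piecewise linear-quadratic problems the same method converges linearly. We also determine which rates feasible neighborhood exchanges can guarantee at all: a non-increasing, subexponential error bound is attainable if and only if it is not summable. The rate of the new method is therefore optimal up to logarithmic factors.
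\end{abstract}

\section{Introduction}

This paper studies how a network of agents can approach an optimal division of shared resources without ever leaving the feasible set. The question arises when iterates are applied to a physical system, as in the dispatch of power generators. Classical exchange methods \cite{Ho80,Xiao06} preserve the resource balance but do not handle general local constraints.

Wu, Magn\'usson and Johansson \cite{Wu21} removed this restriction with their distributed resource reallocation algorithm (DRRA), in which randomly activated neighborhoods minimize a barrier-augmented cost. For twice differentiable data, a compact feasible set and constraint matrices of full row rank, \cite[Theorem 1]{Wu21} shows that the iterates are feasible and that their limiting cost is within $\epsilon$ of optimal if the barrier weight is small enough. No rate is given. The later distributed feasible method (DFM) of the same authors \cite{Wu23} is synchronous, also applies to non-convex costs, and replaces the rank condition by a necessary reachability condition. With a barrier weight tuned to $\epsilon$, it needs $O(\epsilon^{-5})$ iterations for smooth convex costs and $O(\epsilon^{-4}\log(1/\epsilon))$ for strongly convex ones \cite[Corollary 1]{Wu23}. These are the best bounds we know for feasible exchange methods with general local constraints.

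Other results hold in different settings. The violation-free methods of \cite{Liu24} converge exactly and at explicit rates, but their rank condition makes each local subproblem feasible for every right-hand side, which rules out capacity limits. The anytime-feasible method of \cite{WuZhu25} also relies on full row rank. In continuous time there are feasible dynamics for scalar economic dispatch \cite{Cherukuri15} and for safe control \cite{Mestres23,Tan24,Yong26}; the most recent of these converges exponentially to a neighborhood of the optimum for smooth, strongly convex costs. Primal-dual methods achieve $O(1/k)$ and linear rates \cite{Aybat16,WuWangLu21,Yuan26}, but satisfy the coupling constraints only in the limit.

We propose a paced resource reallocation algorithm (PRRA), which uses the activation model of DRRA and has the following properties.
\begin{enumerate}
\item \emph{All iterates are feasible and converge to an exact solution. The error is $O(1/k)$ with an explicit constant, $o(1/k)$ on every instance, and linearly decreasing on piecewise linear-quadratic problems} (Theorem~\ref{thm:main} and Corollary~\ref{cor:random}). Differentiability, compactness and full row rank are not needed, and the coupling inequalities may be nonlinear.
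\item The gain over DRRA is not an artifact of the analysis. On a family of four-node linear programs, DRRA needs $\Omega(\epsilon^{-2})$ iterations whatever its barrier weight (Proposition~\ref{prop:drra}).
\item Only logarithmic factors can still be gained. No method built from individually feasible neighborhood exchanges can guarantee a summable error bound, even under the assumptions of \cite{Wu21}. Conversely, every non-increasing, subexponential, non-summable bound is attainable (Theorem~\ref{thm:limit}).
\end{enumerate}

Several ingredients are borrowed. PRRA computes a plan with the primal-dual iteration of Chambolle and Pock \cite{CP11,PC11}, which we analyse as a proximal point method following \cite{He12,Luque84}, and it uses suffix averages as in \cite{Rakhlin12}. Its clocks adapt the synchronizer of Awerbuch \cite{Awerbuch85}. Paying for feasibility with a margin drawn from a Slater point is a standard device (see, e.g., \cite{Necoara14}), and our lower bound uses a resisting oracle in the sense of \cite{NY83}. What is new is the local rule that regulates the margin while the plan is being carried out, and the link between attainable rates and the amount of resource that can cross a saturated node.

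Section~\ref{sec:prob} states the problem and rewrites it in terms of local transfers. PRRA is described in Section~\ref{sec:alg} and analysed in Section~\ref{sec:conv}. Section~\ref{sec:comp} compares it with other feasible methods by means of lower bounds, and Section~\ref{sec:concl} closes the paper. The longer proofs are in the appendices.

\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$, $\log$ is the natural logarithm, and $(a)_+=\max\{a,0\}$. Vector inequalities hold componentwise. For a convex function $F$, $\dom F$ is its effective domain and $\partial F$ its subdifferential. We call $F$ piecewise linear-quadratic (PLQ) if $\dom F$ is a finite union of polyhedra, on each of which $F$ is a polynomial of degree at most two. We write $a\lesssim b$ if $a\le C_0b$ for an absolute constant $C_0$. Constants hidden in $O(\cdot)$ may depend on the instance.

\section{Problem Formulation and Transformation}\label{sec:prob}

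\subsection{Problem Formulation}

Let $\mathcal{G}$ be a connected undirected graph on $\V=\{1,\dots,n\}$. Denote by $\N_i$ the set consisting of node $i$ and its neighbors, and put $n_i=|\N_i|$. The nodes seek to solve
\begin{equation}\label{eq:prob}
\begin{split}
\underset{x_i\in\X_i,\ i\in\V}{\operatorname{minimize}}\quad& f(x):=\sum_{i\in\V}f_i(x_i)\\
\operatorname{subject~to}\quad&\sum_{i\in\V}h_i(x_i)\le b^{\rm in},\qquad \sum_{i\in\V}A_ix_i=b^{\rm eq},
\end{split}
\end{equation}
where $\X_i\subseteq\R^{d_i}$, $f_i:\X_i\to\R$, $h_i:\R^{d_i}\to\R^{m^{\rm in}}$ and $A_i\in\R^{m^{\rm eq}\times d_i}$. Either kind of coupling constraint may be absent.

\begin{assumption}\label{asm:prob}
Problem \eqref{eq:prob} has the following properties.
\begin{enumerate}[(a)]
\item Each $\X_i$ is closed and convex, each $f_i$ is convex and lower semicontinuous, and the components of each $h_i$ are convex.
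\item Each node $i$ holds $x_i^0\in\operatorname{int}\X_i$ and $y_i^0>h_i(x_i^0)$, where $\sum_iy_i^0=b^{\rm in}$ and $\sum_iA_ix_i^0=b^{\rm eq}$.
\item The optimal value $f^\star$ is attained.
\item The null space of $[A_1,\dots,A_n]$ is spanned by those of its elements that are supported in a single set $\N_i$.
\end{enumerate}
\end{assumption}

Condition (d) is the reachability condition of \cite{Wu23}, imposed on the equality constraints only. It holds if all $A_i$ have full row rank \cite[Lemma 1]{Wu23}. As observed there, it cannot be dropped, because exchanges within neighborhoods keep $x-x^0$ in the span in question. Every instance covered by \cite[Theorem 1]{Wu21} satisfies Assumption~\ref{asm:prob}; for condition (b), see Section~\ref{ssec:init}.

\subsection{Problem Transformation Using Local Transfers}

As in \cite{Wu21,Wu23}, node $i$ is given a share $y_i$ of $b^{\rm in}$. We measure its state from the initial one, $z_i=(x_i-x_i^0,\,y_i-y_i^0)$, and define
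\[
F_i(z_i)=\begin{cases}f_i(x_i),&x_i\in\X_i,\ h_i(x_i)\le y_i,\\+\infty,&\text{otherwise,}\end{cases}
\qquad M_iz_i=\big(A_i(x_i-x_i^0),\,y_i-y_i^0\big).
\]
Let $F(z)=\sum_iF_i(z_i)$. We call $z$ feasible if $z\in\dom F$ and $\sum_iM_iz_i=0$. The feasible points of \eqref{eq:prob} are exactly the $x$ that belong to a feasible $z$. Each $F_i$ is closed and convex, and $0\in\operatorname{int}\dom F_i$. Node $i$ fixes any $r_i>0$ with
\begin{equation}\label{eq:ball}
\{\zeta:\|\zeta\|\le r_i\}\subset\operatorname{int}\dom F_i .
\end{equation}

A \emph{transfer} of node $i$ is an element of the subspace
\[
\Sc_i=\Big\{p_i=(p_{ij})_{j\in\N_i}:\ \sum_{j\in\N_i}M_jp_{ij}=0\Big\}.
\]
Applying it adds $p_{ij}$ to $z_j$ for each $j\in\N_i$. On $\Sc=\prod_i\Sc_i$ define the linear map $K$ by $(Kp)_j=\sum_{i\in\N_j}p_{ij}$. The block $(K^T\lambda)_i$ of its adjoint is the orthogonal projection of $(\lambda_j)_{j\in\N_i}$ onto $\Sc_i$. By Assumption~\ref{asm:prob}(d) for the $x$-components and connectivity for the $y$-components, the range of $K$ is $\{z:\sum_iM_iz_i=0\}$. Hence \eqref{eq:prob} is equivalent to minimizing $F(Kp)$ over $p\in\Sc$.

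Since the range of $K$ meets $\operatorname{int}\dom F$, we have $\partial(F\circ K)(p)=K^T\partial F(Kp)$ \cite[Theorem 23.9]{Rock70}. Thus $p^\star$ is optimal if and only if, for some $\lambda^\star$,
\begin{equation}\label{eq:kkt}
\lambda^\star\in\partial F(Kp^\star),\qquad K^T\lambda^\star=0 .
\end{equation}

\subsection{Motivating Example}

The following dispatch problem, similar to \cite[Example 2]{Wu23}, isolates the difficulty. Let $\mathcal G$ be the path $1-2-3-4$, let $\delta\in(0,1/2]$, and consider
\begin{equation}\label{eq:lp}
\underset{x\ge0}{\operatorname{minimize}}\quad x_2+x_3+\delta x_4\qquad\operatorname{subject~to}\quad x_1+x_2+x_3+x_4=4,
\end{equation}
with $x^0=(1,1,1,1)$. The load of node 4 has to move to node 1, and no neighborhood contains both. It must therefore pass through the expensive nodes 2 and 3, which together hold at most $\epsilon$ whenever the error is at most $\epsilon$. The distance to the boundary thus sets both the accuracy and the speed of transport. A barrier weight fixes this distance in advance, whereas PRRA adjusts it to the transport that is still going on.

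\section{Algorithm}\label{sec:alg}

\subsection{Algorithm Idea: Following a Plan with Two Clocks}

The nodes compute a \emph{plan}, which need not be feasible, and implement a scaled-down version of it. Starting from $p^0=0$ and $\lambda^0=0$, they run the primal-dual iteration
\begin{align}
p_i^{\nu+1}&=p_i^\nu-(K^T\lambda^\nu)_i,\qquad \hat p_i^{\nu+1}=2p_i^{\nu+1}-p_i^\nu,\label{eq:p}\\
\xi_j^{\nu+1}&=\argmin_{\xi}\Big\{F_j(\xi)-\langle\lambda_j^\nu,\xi\rangle+\frac{1}{8n_j}\|\xi-(K\hat p^{\nu+1})_j\|^2\Big\},\label{eq:xi}\\
\lambda_j^{\nu+1}&=\lambda_j^\nu+\frac1{4n_j}\big((K\hat p^{\nu+1})_j-\xi_j^{\nu+1}\big).\label{eq:lambda}
\end{align}
The \emph{knots} of the plan are $(P^0,\Xi^0)=(0,0)$ and
\begin{equation}\label{eq:knots}
(P^q,\Xi^q)=2^{1-q}\sum_{\nu=2^{q-1}}^{2^q-1}(\hat p^\nu,\xi^\nu),\qquad q\ge1 .
\end{equation}
The plan $(P(s),\Xi(s))$, $s\ge0$, is the piecewise linear curve that passes through knot $q$ at $s=2^q-1$. It lies in $\Sc\times\dom F$. Its $q$th segment joins knots $q$ and $q+1$ over a parameter interval of length $2^q$, and $s$ belongs to segment $q(s)=\lfloor\log_2(1+s)\rfloor$.

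Each node $i$ keeps two real, non-decreasing clocks $s_i$ and $t_i$. The sum of all transfers that it has applied is always
\begin{equation}\label{eq:tau}
\tau_i=\frac{P_i(s_i)}{1+\omega_i},\qquad \omega_i=\exp(t_i-2s_i),
\end{equation}
and the allocation is $z=K\tau$. If all nodes had the same clocks $(s,t)$, then $(1+\omega)z_j$ would equal $\Xi_j(s)$ plus the residual $(KP(s))_j-\Xi_j(s)$. By \eqref{eq:ball}, $z_j$ would be locally feasible as soon as this residual had norm at most $\omega r_j$. So $\omega$ acts as a safety margin. It shrinks when the two clocks advance together and grows when $t$ advances alone. A node that needs more margin therefore only has to hold back $s_i$. Since nearby clocks are kept close, the rest of the network follows.

\subsection{Paced Resource Reallocation Algorithm (PRRA)}

For segment $q\ge0$, node $j$ measures the residual and speed of the plan, and its size, by
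\begin{align}
a_j^q&=\frac1{r_j}\Big(\max_{q'\in\{q,q+1\}}\|(KP^{q'})_j-\Xi_j^{q'}\|+2^{-q}\sum_{i\in\N_j}\|P_{ij}^{q+1}-P_{ij}^q\|\Big),\label{eq:a}\\
g_j^q&=\max\Big\{1,\ \frac1{r_j}\max_{q'\le q+1}\sum_{i\in\N_j}\|P_{ij}^{q'}\|\Big\}.\label{eq:g}
\end{align}
With $a_j^{-1}=0$, the required margin and the clock step of node $i$ are
\begin{equation}\label{eq:mueta}
\mu_i(s)=6\max_{j\in\N_i}\max\big\{a_j^{q(s)-1},a_j^{q(s)}\big\},\qquad
\eta_i(s)=\Big(6\max_{j\in\N_i}g_j^{q(s)}\Big)^{-1}.
\end{equation}
The function $\eta_i$ is non-increasing and at most $1/6$.

As in \cite{Wu21}, iteration $k$ activates a set $U_k\subseteq\V$ with
\begin{equation}\label{eq:disjoint}
\N_i\cap\N_\ell=\emptyset\qquad\text{for all distinct }i,\ell\in U_k .
\end{equation}
Let $\Oc_i=\bigcup_{j\in\N_i}\N_j$, and let $\nu_i$ count how often node $i$ has executed \eqref{eq:p}. Algorithm~\ref{alg} lists the steps. We write $z^k$ and $x^k$ for the allocation after $k$ iterations.

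\begin{algorithm}[htb]
\caption{Paced Resource Reallocation Algorithm (PRRA)}\label{alg}
\begin{algorithmic}[1]
\STATE Each node $i$ chooses $r_i$ as in \eqref{eq:ball} and sets $\nu_i$, $s_i$, $t_i$, $\tau_i$, $p_i^0$, $\lambda_i^0$ to zero.
\FOR{$k=0,1,\dots$ and each $i\in U_k$}
\IF{$\nu_i=\min_{\ell\in\Oc_i}\nu_\ell$}
\STATE execute \eqref{eq:p} with $\nu=\nu_i$, send $\hat p_{ij}^{\nu+1}$ to each $j\in\N_i$, and increase $\nu_i$ by one.
\STATE each $j\in\N_i$ that now holds all terms of $(K\hat p^{\nu+1})_j$ executes \eqref{eq:xi}--\eqref{eq:lambda}.
\ENDIF
\IF{$\min_{\ell\in\Oc_i}\nu_\ell\ge2t_i+3$}
\STATE $\eta\leftarrow\eta_i(t_i+1)$.
\STATE $t_i\leftarrow\max\{t_i,\ \eta+\min_{\ell\in\Oc_i}t_\ell\}$ and $s'\leftarrow\max\{s_i,\ \eta+\min_{\ell\in\Oc_i}s_\ell\}$.
\STATE if $\exp(t_i-2s')\ge\mu_i(s')$, set $s_i\leftarrow s'$.
\STATE recompute $\tau_i$ from \eqref{eq:tau} and apply the transfer $\tau_i^{\rm new}-\tau_i^{\rm old}$.
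\ENDIF
\STATE send $\nu_i,s_i,t_i$ to all neighbors.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. At any time, node $j$ has executed \eqref{eq:xi}--\eqref{eq:lambda} exactly $\min_{\ell\in\N_j}\nu_\ell$ times. When the test in line 3 succeeds, every $j\in\N_i$ therefore holds $\lambda_j^{\nu_i}$. Hence lines 3--6 generate the sequence \eqref{eq:p}--\eqref{eq:lambda}, whatever the sets $U_k$ are. We call lines 8--11 a \emph{move}. A move uses knots up to index $q(t_i+1)+1$, and so planning iterates up to $2^{q(t_i+1)+1}-1\le2t_i+3$. These are available by line 7.

All steps are local. Node $j$ computes $a_j^q$ and $g_j^q$ from the messages it receives, and it stores $\nu_\ell,s_\ell,t_\ell$ for $\ell\in\N_j$. An active node thus obtains the minima over $\Oc_i$ from its neighbors. It needs their matrices $A_j$, but not their costs or constraint sets, and no node needs $n$, a target accuracy or a bound on the multipliers. After $k$ iterations there are $O(\log k)$ knots to store. By \eqref{eq:disjoint}, no other node of $\Oc_i$ is active together with $i$, so the updates of one iteration can be regarded as taking place one at a time, in any order.

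\subsection{Initialization and Update Sets}\label{ssec:init}

Any initialization of DRRA yields one for PRRA. In \cite{Wu21}, $h_i(x_i)=A_i^{\rm in}x_i$, and node $i$ starts from an interior point with $A_i^{\rm in}x_i\le y_i^0$. The rank condition of that paper provides a direction $d$ with $A_i^{\rm in}d<0$ and $A_id=0$. A short step along $d$ gives Assumption~\ref{asm:prob}(b), without communication. The sets $U_k$ may come from any rule satisfying \eqref{eq:disjoint}, such as the voting procedure of \cite[Section III-D]{Wu21}.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Main Result}

A \emph{sweep} is an interval of iterations during which every node is active at least once. Let $m_k$ be the largest number of disjoint sweeps in $\{0,\dots,k-1\}$, and let $e_k=f(x^k)-f^\star$. Fix a solution $(p^\star,\lambda^\star)$ of \eqref{eq:kkt}, put $z^\star=Kp^\star$, and define the non-negative convex functions
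\[
D_j(\zeta)=F_j(\zeta)-F_j(z_j^\star)-\langle\lambda_j^\star,\zeta-z_j^\star\rangle .
\]
Our bounds involve the constants
\[
R^2=\|p^\star\|^2+\sum_j4n_j\|\lambda_j^\star\|^2,\qquad
B=\sum_j\max_{\|\zeta\|\le r_j}D_j(\zeta),\qquad
\kappa=1+R\max_j\frac{\sqrt{n_j}}{r_j}.
\]
Here $B$ is finite by \eqref{eq:ball}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:prob} hold and let $U_0,U_1,\dots$ be any sets satisfying \eqref{eq:disjoint}. Then every iterate $x^k$ of PRRA is feasible for \eqref{eq:prob}. Moreover:
\begin{enumerate}
\item for all $k\ge0$,
\[
e_k\lesssim\frac{\kappa^2(R^2+B)}{m_k+1};
\]
\item if every node is active infinitely often, then $x^k$ converges to an optimal solution of \eqref{eq:prob} and $e_k=o(1/m_k)$;
\item if every $F_i$ is PLQ, then $e_k\le C\exp(-cm_k)$ for all $k$, with $C,c>0$ independent of the sets $U_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
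See Section~\ref{ssec:proof}.
\end{proof}

Part 3 applies when the $f_i$ are PLQ, the $\X_i$ are polyhedra and the $h_i$ are affine. It covers linear and convex quadratic programs, including both experiments in \cite{Wu21}, and requires neither strong convexity nor a unique solution. We now specialize to the random activation used there.

\begin{assumption}\label{asm:random}
There is $\tilde p>0$ such that $\Pr(i\in U_k\mid U_0,\dots,U_{k-1})\ge\tilde p$ for all $i$ and $k$.
\end{assumption}

\begin{corollary}\label{cor:random}
Under Assumptions \ref{asm:prob} and \ref{asm:random},
\[
\mathbb E[e_k]\lesssim\frac{\kappa^2(R^2+B)\log(2n)}{\tilde p\,(k+1)} .
\]
With probability $1$, $x^k$ converges to an optimal solution and $e_k=o(1/k)$. If every $F_i$ is PLQ, then $e_k$ decays geometrically in $k$, both in expectation and with probability $1$.
\end{corollary}
\begin{proof}
Divide the iterations into batches of length $\Lambda=\lceil\tilde p^{-1}\log(2n)\rceil$. Given the past, a batch fails to be a sweep with probability at most $n(1-\tilde p)^\Lambda\le1/2$. With $N=\lfloor k/\Lambda\rfloor$, it follows that $\mathbb E[\theta^{m_k}]\le((1+\theta)/2)^N$ for $\theta\in(0,1]$. Integration over $\theta$ gives $\mathbb E[1/(m_k+1)]\le2/(N+1)\le2\Lambda/(k+1)$. The choice $\theta=1/2$ gives $\Pr(m_k\le N/4)\le(2^{1/4}\cdot3/4)^N$, which is summable in $k$. So $\liminf_km_k/k>0$ almost surely. Now apply Theorem~\ref{thm:main}, with $\theta=\exp(-c)$ for the expectation in the PLQ case.
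\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:proof}

Assumption~\ref{asm:prob} is in force throughout. The first lemma describes the plan. Put $E^q=\sum_j\big(a_j^q+D_j(\Xi_j^q)\big)$.

\begin{lemma}\label{lem:plan}
The knots \eqref{eq:knots} have the following properties.
\begin{enumerate}[(i)]
\item For all $j$ and $q\ge0$, we have $g_j^q\lesssim\kappa$, $a_j^q\lesssim\kappa2^{-q}$ and $D_j(\Xi_j^q)\le2^{1-q}L_j$, with numbers $L_j$ such that $\sum_jL_j\le R^2+B$.
\item The knots converge, $\lim_q\Xi^q$ is an optimal allocation, and $E^q=o(2^{-q})$.
\item If every $F_i$ is PLQ, then $E^q=O(\exp(-c2^q))$ for some $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

The next three lemmas use only that the knots form a bounded sequence in $\Sc\times\dom F$ that starts at $(0,0)$. Let $\us_j=\min_{i\in\N_j}s_i$ and $\ut_j=\min_{i\in\N_j}t_i$. Although the clocks around node $j$ disagree, its allocation is a convex combination of a point of the plan and a point of the ball \eqref{eq:ball}.

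\begin{lemma}\label{lem:safe}
At all times and for all $j$, there are $\theta_j$ and $\zeta_j$ with
\[
z_j=(1-\theta_j)\,\Xi_j(\us_j)+\theta_j\zeta_j,\qquad\|\zeta_j\|\le r_j,\qquad0<\theta_j\le\min\{1,\exp(\ut_j-2\us_j)\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

Next, the margin never exceeds twice the following envelope of the required margins:
\begin{equation}\label{eq:phi}
\varphi(s)=\sup_{\sigma\ge0}\ e^{-(s-\sigma)_+}\max\big\{e^{-\sigma},\ \max_i\mu_i(\sigma)\big\}.
\end{equation}
Because the knots are bounded, $\varphi$ is finite and $\ueta=\inf_{i,s}\eta_i(s)$ is positive.

\begin{lemma}\label{lem:clock}
After $k$ iterations, every node $i$ satisfies
\[
\omega_i\le2\varphi(s_i)\qquad\text{and}\qquad2s_i\ge\ueta\,(m_k-4)-\log(2\varphi(0)).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:clock}.
\end{proof}

Together, these two lemmas turn the accuracy of the plan into accuracy of the allocation.

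\begin{lemma}\label{lem:gap}
Let $s=\min_is_i$ after $k$ iterations. Then $\theta_j\le2\varphi(s)$ for all $j$, and
\begin{equation}\label{eq:gap1}
e_k\le\sum_jD_j(\Xi_j(\us_j))+B\min\{1,2\varphi(s)\}.
\end{equation}
Furthermore, there are $C,c>0$, independent of the sets $U_k$, such that whenever $m_k\ge C$,
\begin{equation}\label{eq:gap2}
e_k+\varphi(s)\le C\Big(\exp(-cm_k)+\sup_{q:\,2^q\ge cm_k}E^q\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

We can now prove the theorem. Lemma~\ref{lem:safe} and convexity give $z_j\in\dom F_j$, and $z=K\tau$ gives $\sum_jM_jz_j=0$. So all iterates are feasible.

For part 1, Lemma~\ref{lem:plan}(i) and $2^{-q(\sigma)}\le2/(1+\sigma)$ yield $1/\ueta\lesssim\kappa$, $\mu_i(\sigma)\lesssim\kappa/(1+\sigma)$ and, by convexity, $D_j(\Xi_j(\sigma))\le4L_j/(1+\sigma)$. Since $e^\sigma/(1+\sigma)$ is increasing, $\varphi(s)\lesssim\kappa/(1+s)$. With $s=\min_is_i$, \eqref{eq:gap1} becomes
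\[
e_k\lesssim(R^2+B)\min\Big\{1,\frac{\kappa}{1+s}\Big\}\le(R^2+B)\frac{2\kappa}{\kappa+s}.
\]
Lemma~\ref{lem:clock} gives $m_k+1\le5+(2s+\log(2\varphi(0)))/\ueta\lesssim\kappa(\kappa+s)$, and part 1 follows.

In part 2 we have $m_k\to\infty$. By \eqref{eq:gap2} and Lemma~\ref{lem:plan}(ii), $e_k=o(1/m_k)$ and $\theta_j\to0$. Also $\us_j\to\infty$ by Lemma~\ref{lem:clock}. Lemma~\ref{lem:safe} then shows that $z^k\to\lim_q\Xi^q$, which is optimal. Part 3 follows from \eqref{eq:gap2} and Lemma~\ref{lem:plan}(iii) for large $m_k$, and from part 1 for the remaining values. \qed

\section{Comparison with Other Feasible Methods}\label{sec:comp}

We first compare PRRA with DRRA on problem \eqref{eq:lp}. There, an active node $i$ of DRRA minimizes $\sum_{j\in\N_i}(f_j(x_j)+c\,\mathcal B(x_j))$ while keeping $\sum_{j\in\N_i}x_j$ fixed. The two barriers proposed in \cite{Wu21} are $\mathcal B(x)=-\log x$ and $\mathcal B(x)=1/x$.

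\begin{proposition}\label{prop:drra}
Run DRRA on \eqref{eq:lp} with either barrier, any weight $c>0$ and any update sets. If $e_k\le\epsilon$ for some $0<\epsilon\le\delta/4$, then $k\ge1/(32\delta\epsilon)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:drra}.
\end{proof}

For \eqref{eq:lp} we may take $r_j=1/2$, $\lambda^\star=0$ and $p^\star$ independent of $\delta$, so that $R$, $B$ and $\kappa$ are bounded uniformly in $\delta$. Under cyclic activation and with $\delta=4\epsilon$, PRRA thus needs $O(1/\epsilon)$ iterations, while DRRA needs at least $1/(128\epsilon^2)$. For fixed $\delta$ the counts are $O(\log(1/\epsilon))$ and $\Omega(1/\epsilon)$.

We next ask what any method of this kind can achieve. A \emph{reallocation method} starts at $z^0=0$ and obeys two rules.
\begin{enumerate}[(R1)]
\item In each iteration it applies one transfer, possibly zero, for each node. The result $z^{k+1}$ is feasible, and so is the result of applying any single one of these transfers to $z^k$.
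\item It knows the graph, the constraints and the initial allocation, and learns about the costs from an oracle. A call names a node $i$ and a closed convex function $\psi$ of $(z_j)_{j\in\N_i}$ such that $\psi+\sum_{j\in\N_i}F_j$ is proper. The answer is the set of all minimizers of this sum, together with the values and any derivatives of $f_j$, $j\in\N_i$, at these points. The number of calls made before $z^k$ is chosen is bounded by some function of $k$ and $n$.
\end{enumerate}
The bound in (R2) may grow arbitrarily fast, and the method may be randomized and centrally coordinated. Rule (R1) is the general update scheme of \cite{Wu23}, with the added requirement that the safety of one exchange does not depend on another exchange taking place. It excludes protocols in which distant nodes must switch at the same instant. The oracle provides gradients, proximal points and the subproblems of DRRA. In particular, DRRA, DFM and PRRA are reallocation methods.

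\begin{theorem}\label{thm:limit}
Let $(\epsilon_k)$ be a sequence of positive numbers.
\begin{enumerate}
\item If $\sum_k\epsilon_k<\infty$, then for every reallocation method there is an instance satisfying Assumption~\ref{asm:prob} on which
\[
\limsup_{k\to\infty}\ \mathbb E[e_k]/\epsilon_k=\infty .
\]
The instance has four nodes, two equality constraints, identity matrices $A_i$, box constraints, and convex, twice continuously differentiable costs.
\item If $\sum_k\epsilon_k=\infty$, and $(\epsilon_k)$ is non-increasing with $k^{-1}\log\epsilon_k\to0$, then some deterministic reallocation method achieves $e_k=O(\epsilon_k)$ on every instance satisfying Assumption~\ref{asm:prob}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The instances in part 1 also satisfy the assumptions of \cite{Wu21}. Even on that class, and even with instance-dependent constants, no reallocation method can guarantee $O(k^{-1}\log^{-\gamma}k)$ with $\gamma>1$. In particular, acceleration to $O(1/k^2)$ is impossible, and the linear rate in Theorem~\ref{thm:main} does not extend to all smooth convex costs. The method in part 2 is PRRA with different knots. It makes a growing number of oracle calls per iteration, and its purpose is to show that the threshold in part 1 is exact.

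\section{Conclusion}\label{sec:concl}

Feasibility at every iteration can be combined with exact convergence for general convex resource allocation, using only asynchronous exchanges between neighbors. PRRA achieves this with error $o(1/k)$, and with a linear rate on PLQ problems. The limit for methods of this kind is set by transport through saturated nodes, which rules out summable error bounds. Unlike the barrier objective of DRRA, the cost in PRRA is not guaranteed to decrease at every step. We also leave open whether non-summable rates such as $1/(k\log k)$ can be guaranteed with a bounded number of oracle calls per iteration.

\appendices

\section{Proof of Lemma \ref{lem:plan}}\label{app:plan}

\subsubsection{A basic inequality}
For $w=(p,\lambda)$ let $|w|^2=\|p\|^2+\sum_j4n_j\|\lambda_j\|^2$, and let $Q$ be the self-adjoint operator with $\|w\|_Q^2:=\langle Qw,w\rangle=|w|^2-2\langle Kp,\lambda\rangle$. By the Cauchy--Schwarz inequality,
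\[
2|\langle Kp,\lambda\rangle|\le2\|p\|\Big(\sum_jn_j\|\lambda_j\|^2\Big)^{1/2}\le\tfrac12|w|^2 ,
\]
so $\frac12|w|^2\le\|w\|_Q^2\le\frac32|w|^2$. Define $T(p,\lambda)=\{(K^T\lambda,\,\xi-Kp):\lambda\in\partial F(\xi)\}$. This map has a closed graph, and its zeros are the solutions of \eqref{eq:kkt}.

The optimality condition of \eqref{eq:xi} reads $\lambda^\nu\in\partial F(\xi^\nu)$ for $\nu\ge1$. With $w^\nu=(p^\nu,\lambda^\nu)$, substituting \eqref{eq:p} and \eqref{eq:lambda} gives
\begin{equation}\label{eq:ppa}
Q(w^{\nu-1}-w^\nu)=(K^T\lambda^\nu,\ \xi^\nu-Kp^\nu)\in T(w^\nu).
\end{equation}
Let $w^\star=(p^\star,\lambda^\star)$. Using $K^T\lambda^\star=0$ and then $\lambda^\nu\in\partial F(\xi^\nu)$, we obtain
\begin{equation}\label{eq:inner}
\langle Q(w^{\nu-1}-w^\nu),w^\nu-w^\star\rangle=\langle\lambda^\nu-\lambda^\star,\xi^\nu-z^\star\rangle\ge\sum_jD_j(\xi_j^\nu),
\end{equation}
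that is,
\begin{equation}\label{eq:fejer}
\|w^\nu-w^\star\|_Q^2+\|w^\nu-w^{\nu-1}\|_Q^2+2\sum_jD_j(\xi_j^\nu)\le\|w^{\nu-1}-w^\star\|_Q^2 .
\end{equation}
Without the non-negative terms $D_j$, this holds for every zero of $T$ in place of $w^\star$. Finally, averaging \eqref{eq:lambda} gives
\begin{equation}\label{eq:res}
(KP^q)_j-\Xi_j^q=2^{1-q}\cdot4n_j\big(\lambda_j^{2^q-1}-\lambda_j^{2^{q-1}-1}\big),\qquad q\ge1 .
\end{equation}

\subsubsection{Proof of (i)}
Since $w^0=0$ and $|w^\star|=R$, \eqref{eq:fejer} implies $|w^\nu|\lesssim R$ and $\sum_{\nu\ge1}\sum_jD_j(\xi_j^\nu)\le R^2$. Hence $\|P^q\|\lesssim R$, $\sum_{i\in\N_j}\|P_{ij}^q\|\lesssim\sqrt{n_j}R$ and $n_j\|\lambda_j^\nu\|\lesssim\sqrt{n_j}R$. With \eqref{eq:res}, this gives the bounds on $g_j^q$ and $a_j^q$. The bound on $D_j(\Xi_j^q)$ follows from Jensen's inequality with $L_j=D_j(0)+\sum_{\nu\ge1}D_j(\xi_j^\nu)$.

\subsubsection{Proof of (ii)}
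By \eqref{eq:fejer}, $(w^\nu)$ is bounded and $w^\nu-w^{\nu-1}\to0$. By \eqref{eq:ppa}, any cluster point $w^\infty$ is a zero of $T$. Applying \eqref{eq:fejer} to this zero shows that $w^\nu\to w^\infty$. Then $\hat p^\nu\to p^\infty$ and, by \eqref{eq:lambda}, $\xi^\nu\to Kp^\infty$, which is optimal. The knots have the same limits. The differences $P^{q+1}-P^q$ and the differences of multipliers in \eqref{eq:res} tend to zero, so $2^qa_j^q\to0$. Also $2^{q-1}D_j(\Xi_j^q)\le\sum_{\nu\ge2^{q-1}}D_j(\xi_j^\nu)\to0$.

\subsubsection{Proof of (iii)}
The graph of the subdifferential of a convex PLQ function is a finite union of polyhedra \cite[Proposition 12.30]{RW98}, and hence so is the graph of $T$. For such a map, Robinson's theorem \cite{Robinson81} provides $c_1,c_2>0$ with $\operatorname{dist}(w,T^{-1}(0))\le c_1\|v\|$ whenever $v\in T(w)$ and $\|v\|\le c_2$.

Let $\Delta_\nu$ be the $Q$-distance from $w^\nu$ to $T^{-1}(0)$. By \eqref{eq:ppa}, there is $c_3>0$ with $\Delta_\nu\le c_3\|w^\nu-w^{\nu-1}\|_Q$ for large $\nu$. Inequality \eqref{eq:fejer}, applied to the zero nearest to $w^{\nu-1}$, gives $\Delta_\nu^2+\|w^\nu-w^{\nu-1}\|_Q^2\le\Delta_{\nu-1}^2$. Thus $(1+c_3^{-2})\Delta_\nu^2\le\Delta_{\nu-1}^2$ for large $\nu$. It follows that $\|w^\nu-w^{\nu-1}\|_Q$ and $\|w^\nu-w^\infty\|_Q$ decay geometrically, and by \eqref{eq:inner} so does $\sum_jD_j(\xi_j^\nu)$. The estimates in the proof of (ii) involve only indices $\nu\ge2^{q-1}-1$, which proves the claim. \qed

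\section{Proof of Lemma \ref{lem:safe}}\label{app:safe}

\subsubsection{Invariants}
We claim that at all times, for every $i$,
\begin{gather}
s_i\le t_i,\qquad s_i\le\eta_i(s_i)+\min_{\ell\in\Oc_i}s_\ell,\qquad t_i\le\eta_i(t_i)+\min_{\ell\in\Oc_i}t_\ell,\label{eq:inv1}\\
s_i=0\quad\text{or}\quad\omega_i\ge\mu_i(s_i).\label{eq:inv2}
\end{gather}
These relations hold initially. Clocks never decrease, so only a move of node $i$ itself could violate them. Line 9 applies the same monotone operation to both clocks, which preserves $s_i\le t_i$. If a clock of $i$ increases, its new value is $\eta$ plus the old minimum over $\Oc_i$. This value is at most $t_i^{\rm old}+1$, because $i\in\Oc_i$. Hence $\eta=\eta_i(t_i^{\rm old}+1)$ is at most the value of $\eta_i$ at the new clock, and \eqref{eq:inv1} is preserved. Relation \eqref{eq:inv2} is enforced by line 10 whenever $s_i$ changes, and an increase of $t_i$ alone increases $\omega_i$.

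\subsubsection{Main part of the proof}
Fix $j$ and write $\us=\us_j$, $\ut=\ut_j$, $\omega=\exp(\ut-2\us)$ and $H=1/(6g_j^{q(\us)})\le1/6$. For $i\in\N_j$ we have $\N_j\subseteq\Oc_i$ and $\eta_i(t_i)\le\eta_i(s_i)\le\eta_i(\us)\le H$. By \eqref{eq:inv1}, both $s_i-\us$ and $t_i-\ut$ lie in $[0,H]$, so $|\log(\omega_i/\omega)|\le2H\le1/3$. With $c_i=(1+\omega)/(1+\omega_i)$, this implies
\[
\omega_i\le2\omega,\qquad c_i\le2,\qquad|c_i-1|\le|\omega-\omega_i|\le(e^{2H}-1)\,\omega\le3H\omega .
\]
By \eqref{eq:tau}, $(1+\omega)z_j=\sum_{i\in\N_j}c_iP_{ij}(s_i)=\Xi_j(\us)+v$, where
\begin{equation}\label{eq:v}
v=\big[(KP(\us))_j-\Xi_j(\us)\big]+\sum_{i\in\N_j}c_i\big(P_{ij}(s_i)-P_{ij}(\us)\big)+\sum_{i\in\N_j}(c_i-1)P_{ij}(\us).
\end{equation}

Let $\bar s=\max_{i\in\N_j}s_i$. If $\bar s=0$, then $v=0$. Otherwise put $a=\max\{a_j^{q(\bar s)-1},a_j^{q(\bar s)}\}$. Applying \eqref{eq:inv2} to a node $i\in\N_j$ with $s_i=\bar s$ gives $6a\le\omega_i\le2\omega$. Segments have length at least one, so $[\us,\bar s]$ is covered by segments $q(\bar s)-1$ and $q(\bar s)$.

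We bound the three terms of \eqref{eq:v}. By \eqref{eq:a} and convexity of the norm, the first has norm at most $r_ja$. The second has norm at most $2\int_{\us}^{\bar s}\sum_{i\in\N_j}\|P_{ij}'(\sigma)\|\,d\sigma\le2Hr_ja$. By \eqref{eq:g}, the third has norm at most $3H\omega r_jg_j^{q(\us)}=r_j\omega/2$. Therefore
\[
\|v\|\le r_j\big(\tfrac43a+\tfrac12\omega\big)\le r_j\big(\tfrac49+\tfrac12\big)\omega\le r_j\omega .
\]
The lemma holds with $\theta_j=\omega/(1+\omega)$ and $\zeta_j=v/\omega$. \qed

\section{Proof of Lemma \ref{lem:clock}}\label{app:clock}

By \eqref{eq:phi}, $\varphi$ is non-increasing, $\varphi\ge\mu_i$ and $\varphi(0)\ge1$. Also $\Phi(s)=2e^s\varphi(s)$ is non-decreasing, because $s-(s-\sigma)_+=\min\{s,\sigma\}$.

The first claim is equivalent to $\exp(t_i-s_i)\le\Phi(s_i)$, and it holds initially. Suppose that it holds for all nodes before a move of node $i$. Let $t'$ and $s'$ be the values computed in line 9, and let $s_\ell,t_\ell$ denote the old clocks. Note that $0\le s'-s_i\le1/6$. There are three cases.
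\begin{itemize}
\item If $s'$ is rejected in line 10, then $\exp(t'-2s_i)\le e^{1/3}\mu_i(s')\le2\varphi(s_i)$.
\item If $s'$ is accepted and $t'=t_i$, then $\exp(t'-s')\le\exp(t_i-s_i)\le\Phi(s_i)\le\Phi(s')$.
\item If $s'$ is accepted and $t'>t_i$, let $\ell$ minimize $s_\ell$ over $\Oc_i$. Then $t'\le t_\ell+\eta$ and $s'\ge s_\ell+\eta$, so $\exp(t'-s')\le\exp(t_\ell-s_\ell)\le\Phi(s_\ell)\le\Phi(s')$.
\end{itemize}
This proves the first claim.

For the second, fix $m_k$ disjoint sweeps. After the $m$th of them, all $\nu_i\ge m$. This follows by induction, since an active node whose counter equals the global minimum passes the test in line 3.

We show by induction that also $t_i\ge\ueta(m-4)$ for all $i$ after the $m$th sweep. This is trivial for $m\le4$. Suppose that it holds for some $m\ge4$, and consider an activation of $i$ in the next sweep. If $t_i<\ueta(m-3)$, then $2t_i+3<(m-3)/3+3\le m$. So node $i$ moves, and afterwards $t_i\ge\ueta+\ueta(m-4)$, as required.

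Finally, the first claim gives $2s_i=t_i-\log\omega_i\ge t_i-\log(2\varphi(0))$. \qed

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Choose $i\in\N_j$ with $s_i=\us_j$. By Lemmas \ref{lem:safe} and \ref{lem:clock}, $\theta_j\le\exp(\ut_j-2\us_j)\le\omega_i\le2\varphi(s)$. Since $z^k-z^\star$ lies in the range of $K$ and $K^T\lambda^\star=0$, we have $e_k=\sum_jD_j(z_j^k)$. Each $D_j$ is convex and non-negative, so Lemma~\ref{lem:safe} gives $D_j(z_j^k)\le D_j(\Xi_j(\us_j))+\theta_jD_j(\zeta_j)$. Summing over $j$ proves \eqref{eq:gap1}.

Splitting the supremum in \eqref{eq:phi} at $\sigma=s/2$ gives
\[
\varphi(s)\le\max\Big\{\varphi(0)e^{-s/2},\ \max_i\sup_{\sigma\ge s/2}\mu_i(\sigma)\Big\}.
\]
For $\sigma\ge s/2$, the value $\mu_i(\sigma)$ involves only indices $q\ge q(s/2)-1$, and these satisfy $2^q\ge s/8$. Likewise, $D_j(\Xi_j(\us_j))$ is at most $D_j(\Xi_j^q)$ for one of the two knots $q$ of the segment $q(\us_j)$, and both satisfy $2^q\ge s/8$. Hence $e_k+\varphi(s)$ is at most a constant times $e^{-s/2}+\sup_{2^q\ge s/8}E^q$. By Lemma~\ref{lem:clock}, $s\ge\ueta m_k/4$ once $m_k$ is large, which proves \eqref{eq:gap2}. \qed

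\section{Proof of Proposition \ref{prop:drra}}\label{app:drra}

Let $\beta=1$ for the logarithmic barrier and $\beta=2$ for the inverse barrier, and put $\gamma=c^{1/\beta}$. The marginal cost of node $j$, including the barrier, is $\pi_j=f_j'-(\gamma/x_j)^\beta$, where $(f_1',\dots,f_4')=(0,1,1,\delta)$. It increases strictly with $x_j$.

An update equalizes the marginal costs in a neighborhood and preserves its total load. The common value is therefore at least the smallest previous one, so $\pi_j\ge-c$ at all times. It is also less than $\delta$, because every neighborhood contains node 1 or node 4.

For $j\in\{2,3\}$ we have $x_j=\gamma(1-\pi_j)^{-1/\beta}\ge\gamma(1+c)^{-1/\beta}\ge\gamma/(1+\gamma)$. Since $f^\star=0$, the bound $e_k\le\epsilon$ forces $\gamma\le2\epsilon\le\delta/2$, and hence $c\le\delta/2$. From the first update that involves $j$ onwards, $\pi_j\in[-\delta/2,\delta]$. On this interval the derivative of $\gamma(1-\pi)^{-1/\beta}$ is at most $4\gamma$. So $x_j$ stays in an interval of length at most $6\gamma\delta\le12\epsilon\delta$, whose upper end is at most $2\gamma<x_j^0$.

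Consequently no update increases $x_2$ or $x_3$ by more than $12\epsilon\delta$. An iteration contains at most one update that involves node 4, and that update does not involve node 1. Thus $x_4$ decreases by at most $24\epsilon\delta$ per iteration. It must fall from $1$ to at most $\epsilon/\delta\le1/4$, which takes at least $1/(32\epsilon\delta)$ iterations. \qed

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

\subsubsection{A transport inequality}
On the path $1-2-3-4$, let $x_i\in\R^2$, impose $\sum_ix_i=0$, and take
\[
\X_1=\X_4=[-1,1]^2,\qquad\X_2=\X_3=[0,1]^2,\qquad x_2^0=x_3^0=-x_1^0=-x_4^0=(\tfrac12,\tfrac12).
\]
Write $x_1=(u,v)$ and $x_4=-(\bar u,\bar v)$. We call $v$ and $\bar v$ the \emph{heights} of nodes 1 and 4. The costs are
\[
f_1=\alpha(v)+\chi(u,v),\qquad f_4=\beta(\bar v),\qquad f_j=x_{j,1}+x_{j,2}\quad(j=2,3).
\]
The final instance will have the following properties. The functions $\alpha$ and $\beta$ are strongly convex, $\alpha+\beta$ has its minimum at some $v^\star\in(-1,1)$, and $\pi=\alpha'(v^\star)$ satisfies $|\pi|\le1$. The function $\chi$ is continuous and non-negative, and $\chi(\cdot,v^\star)$ vanishes at exactly one point $u^\star\in[-1,1]$.

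For feasible $x$ we have $v-\bar v+x_{2,2}+x_{3,2}=0$, and therefore
\begin{align*}
f(x)-\alpha(v^\star)-\beta(v^\star)={}&\big[\alpha(v)-\alpha(v^\star)-\pi(v-v^\star)\big]+\big[\beta(\bar v)-\beta(v^\star)+\pi(\bar v-v^\star)\big]\\
&+\chi(u,v)+\sum_{j=2,3}\big(x_{j,1}+(1-\pi)x_{j,2}\big).
\end{align*}
All terms on the right are non-negative, and they vanish at $x_1=-x_4=(u^\star,v^\star)$, $x_2=x_3=0$. So the left side is $f(x)-f^\star$. It follows that $\rho_k=x_{2,1}^k+x_{3,1}^k$ lies in $[0,e_k]$, and that $e_k\to0$ implies $u^k\to u^\star$.

Let $\delta_i$ be the change of $x_{2,1}+x_{3,1}$ caused by the transfer of node $i$ in iteration $k$. By (R1), $\delta_i\ge-\rho_k$ and $\sum_i\delta_i=\rho_{k+1}-\rho_k$. The transfers of nodes 1 and 2 do not affect node 4, and those of nodes 3 and 4 do not affect node 1. Hence $u^k-u^{k+1}=\delta_1+\delta_2\in[-2\rho_k,\ \rho_k+\rho_{k+1}]$, and $|u^{k+1}-u^k|\le2e_k+e_{k+1}$. On every run and for every $k'$, we conclude that
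\begin{equation}\label{eq:transport}
|u^{k'}-u^\star|\le3\sum_{k\ge k'}e_k .
\end{equation}
Indeed, there is nothing to prove if the sum diverges, and otherwise $u^k\to u^\star$.

\subsubsection{Construction of the costs}
We now hide $u^\star$ from a given method. Regard the method as deterministic given a random seed, on which its calls and iterates depend measurably. Each call involves exactly one of the nodes 1 and 4. After inserting dummy calls, we may assume that calls alternate between these two cases, and that exactly $N_k$ calls precede the choice of $x^k$, where $(N_k)$ is a fixed, strictly increasing sequence. Choose $k_1<k_2<\cdots$ with
\begin{equation}\label{eq:tails}
\sum_{k\ge k_l}\epsilon_k\le4^{-l}.
\end{equation}

The construction has one \emph{call step} for each call, in order, and the $l$th \emph{cut step} is inserted after the step for call $N_{k_l}$. Number all steps $\iota=1,2,\dots$. We maintain functions $\alpha,\beta,\chi$, an open interval $J$ containing the minimizer of $\alpha+\beta$, a closed interval $I$, and an event $\Omega$. Initially $\alpha(v)=\beta(v)=v^2/2$, $\chi=0$, $J=(-\frac14,\frac14)$, $I=[-1,1]$, and $\Omega$ is the sure event.

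Step $\iota$ adds to one of $\alpha,\beta,\chi$ a $C^2$ function that vanishes at heights outside the current $J$. On the box, this function and its derivatives up to order two are bounded by $4^{-\iota}$. An increment of $\chi$ is moreover non-negative, and becomes convex on the box when $4^{-\iota}v^2/2$ is added. Since $\sum_\iota4^{-\iota}=1/3$, the functions converge in $C^2$, and $f_1-v^2/3$ and $f_4-\bar v^2/3$ are convex at every stage and in the limit. Consequently, the minimizers in an answer, which exist by compactness, all have the same height at the end node involved. We call it the height of the answer.

Suppose that two of these instances agree at heights outside $J$, and that in one of them a call is answered at a height outside the closure $\bar J$. Then the call has the same answer in the other instance. Indeed, the two objectives agree near that height, so the old minimizers are local, hence global, minimizers of the new objective. All new minimizers then have the same height, so they are old minimizers as well.

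We maintain the following invariant: \emph{on $\Omega$, all calls treated so far are answered at heights outside $\bar J$.} The intervals $J$ will be nested. By the preceding paragraph, these answers then remain the same on $\Omega$ in all later instances and in the limit.

\emph{Call step.} Suppose that the call involves node 1; otherwise interchange $\alpha$ and $\beta$. Let $Y$ be the random height of its answer in the current instance, and let $v_0$ minimize $\alpha+\beta$. Fix a smooth function $\vartheta$ supported in $J$ with $\vartheta'=1$ near $v_0$. Since $Y$ has at most countably many atoms, there are points $v_1$ arbitrarily close to $v_0$ with $\Pr(Y=v_1)=0$. Replace $\beta$ by
\[
\beta-(\alpha+\beta)'(v_1)\,\vartheta .
\]
For $v_1$ close enough to $v_0$, the increment is as small as required and the new minimizer of $\alpha+\beta$ is $v_1$. Choose a new open interval $J\ni v_1$ whose closure lies in the old one and satisfies $\Pr(Y\in\bar J)\le4^{-\iota}$. Remove the event $\{Y\in\bar J\}$ from $\Omega$. On $\Omega$ the earlier answers are unchanged, so the method makes the same call, and its answer does not depend on $\beta$. The invariant is preserved.

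\emph{The $l$th cut step.} At this point $I$ has length $2\cdot3^{1-l}$. In the current instance, with probability at least $1/2$, $u^{k_l}$ lies in one fixed closed half-line bounded by the midpoint of $I$. Call this event $\Gamma_l$, and replace $I$ by its outer third on the opposite side. On $\Gamma_l$, the distance from $u^{k_l}$ to the new $I$ is at least $3^{-l}$.

Let $d(u)$ be the distance from $u$ to the new $I$, and let $\vartheta$ be smooth, positive on $J$ and zero elsewhere. Add $\gamma\,d(u)^4\vartheta(v)^2$ to $\chi$, with $\gamma>0$. For small $\gamma$ this increment is as small as required. Moreover, the Hessian of $\gamma d^4\vartheta^2+4^{-\iota}v^2/2$ on the box then has first diagonal entry $12\gamma d^2\vartheta^2$, second diagonal entry at least $4^{-\iota}/2$, and off-diagonal entry $\pm8\gamma d^3\vartheta\vartheta'$. Its determinant is at least
\[
\gamma d^2\vartheta^2\big(6\cdot4^{-\iota}-64\gamma d^4(\vartheta')^2\big),
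\]
which is non-negative for small $\gamma$. This gives the required convexity. The interval $J$ and the event $\Omega$ are left unchanged.

\subsubsection{Proof of part 1}
Consider the limit instance. By strong convexity, the minimizers of $\alpha+\beta$ converge to the minimizer $v^\star$ of the limit. So $v^\star$ lies in every $\bar J$, and hence in every $J$, since each $J$ contains the closure of a later one. In particular, $|\pi|\le1/4+1/3$. Every cut function $\vartheta$ is positive at $v^\star$, so $\chi(\cdot,v^\star)$ vanishes exactly on the intersection of the intervals $I$, which is a single point $u^\star$. Thus \eqref{eq:transport} applies.

The intersection $\Omega_\infty$ of the events $\Omega$ has probability at least $2/3$. On $\Omega_\infty$, the iterate $x^{k_l}$ is the same in the limit instance as in the instance used to define $\Gamma_l$. Hence $|u^{k_l}-u^\star|\ge3^{-l}$ on $\Gamma_l\cap\Omega_\infty$, an event of probability at least $1/6$. By \eqref{eq:transport},
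\[
\sum_{k\ge k_l}\mathbb E[e_k]\ge\frac{3^{-l}}{18}\qquad\text{for all }l\ge1 .
\]
In view of \eqref{eq:tails}, this is incompatible with $\mathbb E[e_k]=O(\epsilon_k)$.

\subsubsection{Proof of part 2}
By Cauchy's condensation test, $\sum_q2^q\epsilon_{2^{q+l}}=\infty$ for each $l\ge1$. We can therefore choose integers $0=q_1<q_2<\cdots$ and weights $\gamma_q$ with
\[
0\le\gamma_q\le2^q\epsilon_{2^{q+l}}\quad(q_l\le q<q_{l+1}),\qquad\sum_{q=q_l}^{q_{l+1}-1}\gamma_q=1 .
\]
Let $W_1=(0,0)$. For $l\ge2$, let $W_l$ be a knot \eqref{eq:knots} whose index $q'$, fixed independently of the instance, satisfies $2^{-q'}\le\epsilon_{2^{q_{l+1}+l}}$. Define new knots by
\[
(P^q,\Xi^q)=W_l+(\gamma_{q_l}+\dots+\gamma_{q-1})(W_{l+1}-W_l),\qquad q_l\le q\le q_{l+1}.
\]
They form a bounded sequence in $\Sc\times\dom F$ that starts at $(0,0)$.

Let $l\ge2$ and $q_l\le q<q_{l+1}$. By Lemma~\ref{lem:plan}(i) and monotonicity of $(\epsilon_k)$, the residuals and the values of $D_j$ at $W_l$ and $W_{l+1}$ are $O(\epsilon_{2^{q+l}})$. By convexity, the same holds at the new knots $q$ and $q+1$. The second term in \eqref{eq:a} is $O(2^{-q}\gamma_q)$. Hence the new knots satisfy $E^q=O(\epsilon_{2^{q+l}})$, uniformly in $q$ and $l$.

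Run the moves of PRRA with these knots, activating one node per iteration in cyclic order. Instead of testing line 7, execute before each move enough steps of \eqref{eq:p}--\eqref{eq:lambda} to obtain the knots it needs. Since $t_i\le k/6$, the number of oracle calls is bounded by a function of $k$ and $n$. Lemmas \ref{lem:safe}--\ref{lem:gap} remain valid, because every active node now moves. This is therefore a reallocation method, with $m_k=\lfloor k/n\rfloor$.

As $q\to\infty$, the index $l$ with $q_l\le q<q_{l+1}$ tends to infinity. So for large $k$, every $q$ with $2^q\ge cm_k$ satisfies $2^{q+l}\ge k$, and hence $E^q=O(\epsilon_k)$. Also $\exp(-cm_k)=O(\epsilon_k)$, because $k^{-1}\log\epsilon_k\to0$. Now \eqref{eq:gap2} gives $e_k=O(\epsilon_k)$. \qed

\end{document}
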